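# Random Subsampling of Gaussian Process Regression Revisited: A Best-Approximation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Hayashi, Imaizumi, and Yoshida used graph limit theory to show that Gaussian process regression on a random subsample approximates the predictive mean and variance of the full data. We give a short, self-contained proof of their theorem. Expanding a square shows that the subsampled weights minimize a natural distance to the full solution. They are therefore at least as close to it as the full weights restricted to the subsample, whose error is that of a sample mean. For $s$ subsamples, the argument improves the error from $O(\log^{-1/4}s)$ to $O(s^{-1/2})$, which is tight for this algorithm.

## 1 Introduction

Gaussian process regression (GPR) returns a prediction together with a variance that quantifies its uncertainty [12]. Both come from a linear system in $n$ unknowns, where $n$ is the number of training samples, and a direct solver takes $O(n^3)$ time.

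An easy way to avoid this cost is *subsampling*: keep $s$ random samples and solve the resulting system in $s$ unknowns. Hayashi, Imaizumi, and Yoshida [5] showed that, once the noise variance is rescaled, this changes the predictive mean and variance by $O(\log^{-1/4}s)$, with no statistical assumption on the data. To compare kernel matrices of different sizes, they embed both into graphons and align them in the cut norm. They then transfer this estimate to a loss function, from the loss to its minimizers, and from the minimizers to the predictions.

We prove their main theorem (Theorem 3.2) without comparing the two matrices. The proof rests on two facts.

1. For every subsample, the subsampled weights are the best approximation to the full solution in a regularized least-squares sense (Lemma 5.1).
2. The full weights restricted to the subsample are one candidate approximation, and their mean squared error is the variance of a sample mean (Lemma 2.1).

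Each fact is a one-display calculation. Beyond them, we use only the Markov and Cauchy–Schwarz inequalities. The required subsample size drops from $2^{\Theta(1/\epsilon^2)}$ to $O(1/\epsilon)$. We also recover the companion guarantee of [5] for the loss (Theorem 3.1) and give matching lower bounds (Proposition 3.3).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Throughout, $1\le s\le n$, the set $S\subseteq[n]$ is uniform among the subsets of size $s$, and $S$ is the only source of randomness. The restrictions of a vector $\mathbf v$ and a matrix $A$ to $S$ are $\mathbf v_S$ and $A_{SS}$, and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$.

### 2.1 Gaussian Process Regression

Fix data $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)\in\mathbb R^p\times\mathbb R$, a test point $\mathbf x^*$, and a positive semidefinite kernel $k$ with reproducing kernel Hilbert space $\mathcal H$. Put $\phi_i=k(\mathbf x_i,\cdot)$ and $\phi_*=k(\mathbf x^*,\cdot)$. The kernel matrix $K$ and the vector $\mathbf k$ have entries

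$$K_{ij}=\langle\phi_i,\phi_j\rangle_{\mathcal H},\qquad k_i=\langle\phi_i,\phi_*\rangle_{\mathcal H}.$$

For $\lambda>0$, GPR with noise variance $n\lambda$ has the following weights, predictive mean, and predictive variance:

$$\mathbf v^*=n(K+n\lambda I)^{-1}\mathbf k,\qquad \mu=\frac{\langle\mathbf v^*,\mathbf y\rangle}{n},\qquad \sigma^2=k(\mathbf x^*,\mathbf x^*)-\frac{\langle\mathbf v^*,\mathbf k\rangle}{n}.\tag{1}$$

As in [5], the labels are measured by

$$\|\mathbf y\|_\phi=\inf\{\|\alpha\|_{\mathcal H}:\alpha\in\mathcal H,\ y_i=\langle\phi_i,\alpha\rangle_{\mathcal H}\text{ for all }i\in[n]\}.$$

### 2.2 Sample Means

We need the textbook variance bound for sampling without replacement.

**Lemma 2.1.** *If $z_1,\dots,z_n$ lie in a real Hilbert space and have average $\bar z$, then*

$$\mathbb E\,\Big\|\frac1s\sum_{i\in S}z_i-\bar z\Big\|^2\le\frac1s\max_i\|z_i\|^2.$$

*Proof.* Let $w_i=z_i-\bar z$. Each index lies in $S$ with probability $s/n$, and each pair of distinct indices does so with a common probability $q\ge0$. Hence

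$$\mathbb E\,\Big\|\sum_{i\in S}w_i\Big\|^2=q\,\Big\|\sum_{i=1}^n w_i\Big\|^2+\Big(\frac sn-q\Big)\sum_{i=1}^n\|w_i\|^2\le\frac sn\sum_{i=1}^n\|z_i\|^2,$$

because $\sum_i w_i=0$ and $\sum_i\|w_i\|^2=\sum_i\|z_i\|^2-n\|\bar z\|^2$. Divide by $s^2$. ∎

## 3 Gaussian Process Regression without Graphons

The full and subsampled weight vectors have different lengths, but each defines a weighted average of the features $\phi_i$. These two averages lie in the same space $\mathcal H$, and the predictions are read off from them by inner products. It therefore suffices to bound a single distance in $\mathcal H$.

### 3.1 Subsampled Predictive Distribution

The method of [5] applies (1) to the subsample with the same $\lambda$.

> **Algorithm 1** (subsampled GPR [5])
>
> 1. Draw $S\subseteq[n]$ uniformly with $|S|=s$.
> 2. Compute $\tilde{\mathbf v}^*=s(K_{SS}+s\lambda I)^{-1}\mathbf k_S$.
> 3. Return $\tilde\mu=\langle\tilde{\mathbf v}^*,\mathbf y_S\rangle/s$ and $\tilde\sigma^2=k(\mathbf x^*,\mathbf x^*)-\langle\tilde{\mathbf v}^*,\mathbf k_S\rangle/s$.

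In [5], Step 2 is phrased as minimizing $\ell_{K_{SS},\mathbf k_S,\lambda}$, the size-$s$ instance of the normalized loss

$$\ell_{K,\mathbf k,\lambda}(\mathbf v)=\frac1n\Big\|\frac{K\mathbf v}{n}-\mathbf k\Big\|_2^2+\frac{\lambda}{n^2}\langle\mathbf v,K\mathbf v\rangle.$$

The vector in Step 2 is a minimizer. If $K_{SS}$ is singular, there are others, and the two theorems below hold for all of them (Appendix A.1).

The bounds involve the quantities

$$L_0=\max\{\|K\|_{\max},\|\mathbf k\|_\infty\},\qquad L=\max\{L_0,\ k(\mathbf x^*,\mathbf x^*),\ \|\mathbf y\|_\phi\},$$

$$r=\|\mathbf v^*\|_\infty,\qquad R=\max\{r,\|\tilde{\mathbf v}^*\|_\infty\}.$$

We number the theorems as in [5]. The first concerns the minimum loss and is proved in Section 6.

**Theorem 3.1.** *For every $\lambda>0$, with probability at least $0.99$,*

$$\big|\ell_{K_{SS},\mathbf k_S,\lambda}(\tilde{\mathbf v}^*)-\ell_{K,\mathbf k,\lambda}(\mathbf v^*)\big|\le\frac{15(\lambda+L_0)^2r^2}{\sqrt s}.$$

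*In particular, the error is at most $15\,\epsilon L_0^2R^2$ whenever $\epsilon\sqrt s\,L_0^2\ge(\lambda+L_0)^2$.*

The second is the main theorem and is proved in Section 5.

**Theorem 3.2.** *Suppose that $L<\infty$. For every $\lambda>0$, with probability at least $0.99$,*

$$|\mu-\tilde\mu|\le\frac{10\,L^{3/2}r}{\sqrt s}\qquad\text{and}\qquad|\sigma^2-\tilde\sigma^2|\le\frac{10\,Lr}{\sqrt s}.$$

*In particular, both errors are at most $10\sqrt\epsilon\,L^2R$ whenever $\epsilon s\min\{1,L^2\}\ge1$.*

The original statements give errors $O(\epsilon L_0^2R^2)$ and $O(\sqrt\epsilon L^2R)$ for $s=2^{\Theta(1/\epsilon^2)}$, the latter with $\lambda=\Theta(1)$. Their $O$-notation treats $\lambda/L_0$ as bounded: the proof of [5, Lemma 5.1] absorbs a term $\lambda\epsilon L_0R^2$ into $O(\epsilon L_0^2R^2)$. For $\lambda=\Theta(1)$, this convention gives $L=\Omega(1)$. Under it, our theorems yield the original bounds as soon as $s=\Omega(1/\epsilon^2)$ and $s=\Omega(1/\epsilon)$, respectively, and hence for $s=2^{\Theta(1/\epsilon^2)}$.

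### 3.2 Tightness

A one-dimensional example, given in Appendix A.2, matches all three bounds up to constants.

**Proposition 3.3.** *Let $0<t\le\lambda$ and $s\ge1$. For every sufficiently large even $n$, there is an instance with $L=L_0=t$ and $r>0$ such that, with probability at least $1/6$, the errors in the mean, variance, and minimum loss are at least*

$$\frac{L^{3/2}R}{12\sqrt s},\qquad\frac{LR}{12\sqrt s},\qquad\text{and}\qquad\frac{\lambda^2R^2}{12\sqrt s},$$

*respectively.*

Thus the conditions in the "in particular" clauses lose nothing. Even for $\lambda=1$, a bound $O(\sqrt\epsilon L^2R)$ with an absolute constant fails when $\epsilon sL^2\to0$ with $L\le1$. Likewise, $O(\epsilon L_0^2R^2)$ fails when $\epsilon\sqrt s\,L_0^2/\lambda^2\to0$ with $L_0\le\lambda$.

## 4 Related Work

**Table 1.** Two proofs of the prediction theorem.

| Proof | Probabilistic step | Deterministic steps | Rate |
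|---|---|---|---|
| Graphons [5] | Cut-norm sampling lemma of [6] | Graphon embedding, loss perturbation, transfer of solutions, stability of minimizers | $\log^{-1/4}s$ |
| **This paper** | Variance of a sample mean | Expansion of a square, Cauchy–Schwarz | $s^{-1/2}$ |

### 4.1 Approximation Analysis

The only earlier proof of the theorem that we know of is the one in [5]. It imports two cut-norm lemmas from Hayashi and Yoshida [6] and proves five more lemmas. We use none of these. We do keep its final step, which writes the prediction errors as inner products in $\mathcal H$ and applies Cauchy–Schwarz.

The closest quantitative results concern kernel ridge regression, where the inverse-square-root rate is classical. Smale and Zhou [13] express the sample error as the resolvent of an empirical covariance operator applied to a centered average, which they control by a Hilbert-space Bennett inequality. Lin, Guo, and Zhou [10] develop this approach for distributed learning. Related stability bounds for convex losses appear in [16] and [14, Chapter 5].

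That theory offers another route to Theorem 3.2, although we have not seen it used for this purpose. One identifies the two feature averages with ridge estimators for the artificial labels $k_i$, derives the resolvent identity, bounds the operator norm, and converts the residuals back into weights. The result is the same bound on $\|\tilde g-g\|_{\mathcal H}$ as in Section 5, so we do not claim that inequality as new. Lemma 5.1 replaces these four steps with one expansion, needs no operators on $\mathcal H$, and bounds the error of the weights at the same time.

More recently, Calvo-Ordoñez et al. [3] used matrix concentration to obtain an $s^{-1/2}$ bound for a subsampled predictive covariance. They assume i.i.d. inputs and finite-dimensional features with a nonsingular second-moment matrix. Vayness and Sangnier [15] prove asymptotic normality of subsampled kernel estimators for i.i.d. data. Here, as in [5], the data are arbitrary and the bounds are nonasymptotic.

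### 4.2 Proof Techniques

Approximating an average in a Hilbert space by sampling its terms is Maurey's empirical method [11]. Bounding optimal weights by comparison with convenient ones is standard in kernel quadrature [1, 2, 7]. Lemma 5.1 is a best-approximation property in the spirit of Céa's lemma [4], and is related to the worst-case-error interpretation of GPR [8]. The Nyström method [17] and its sampling analysis [9] also approximate from sampled features, but Nyström regression reads all $n$ data points.

Our contribution is the observation that Algorithm 1, which reads only the subsample, already returns the optimal regularized quadrature weights for the full solution.

## 5 Prediction

We now establish Theorem 3.2. Let

$$g=\frac1n\sum_{i=1}^n v_i^*\phi_i,\qquad\tilde g=\frac1s\sum_{i\in S}\tilde v_i^*\phi_i.$$

For weights $\mathbf u\in\mathbb R^S$, measure the distance to the full solution by

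$$D(\mathbf u)=\Big\|\frac1s\sum_{i\in S}u_i\phi_i-g\Big\|_{\mathcal H}^2+\frac\lambda s\,\|\mathbf u-\mathbf v_S^*\|_2^2.$$

The algorithm minimizes $D$, although it knows neither $g$ nor $\mathbf v^*$.

**Lemma 5.1.** *For every $S$, the vector $\tilde{\mathbf v}^*$ minimizes $D$.*

*Proof.* The $i$th row of $(K/n+\lambda I)\mathbf v^*=\mathbf k$ reads $\langle\phi_i,g\rangle_{\mathcal H}+\lambda v_i^*=k_i$. Expanding the squares therefore gives

$$\begin{aligned}
D(\mathbf u)-D(\mathbf 0)&=\frac1{s^2}\langle\mathbf u,(K_{SS}+s\lambda I)\mathbf u\rangle-\frac2s\sum_{i\in S}u_i\big(\langle\phi_i,g\rangle_{\mathcal H}+\lambda v_i^*\big)\\
&=\frac1{s^2}\langle\mathbf u,(K_{SS}+s\lambda I)\mathbf u\rangle-\frac2s\langle\mathbf u,\mathbf k_S\rangle.
\end{aligned}$$

This strictly convex quadratic is minimized at $s(K_{SS}+s\lambda I)^{-1}\mathbf k_S=\tilde{\mathbf v}^*$. ∎

*Proof of Theorem 3.2.* Compare $\tilde{\mathbf v}^*$ with the candidate $\mathbf v_S^*$, and apply Lemma 2.1 to $z_i=v_i^*\phi_i$:

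$$\mathbb E\,D(\tilde{\mathbf v}^*)\le\mathbb E\,D(\mathbf v_S^*)=\mathbb E\,\Big\|\frac1s\sum_{i\in S}v_i^*\phi_i-g\Big\|_{\mathcal H}^2\le\frac{\|K\|_{\max}\,r^2}{s}.\tag{2}$$

Since $\|\tilde g-g\|_{\mathcal H}^2\le D(\tilde{\mathbf v}^*)$, Markov's inequality gives $\|\tilde g-g\|_{\mathcal H}\le10\,r\sqrt{L/s}$ with probability at least $0.99$.

For any $\alpha\in\mathcal H$ with $y_i=\langle\phi_i,\alpha\rangle_{\mathcal H}$ for all $i$, the definitions give

$$\tilde\mu-\mu=\langle\tilde g-g,\alpha\rangle_{\mathcal H},\qquad\sigma^2-\tilde\sigma^2=\langle\tilde g-g,\phi_*\rangle_{\mathcal H}.$$

Both bounds follow by Cauchy–Schwarz, because $\inf_\alpha\|\alpha\|_{\mathcal H}\le L$ and $\|\phi_*\|_{\mathcal H}\le\sqrt L$. For the last claim, substitute $s^{-1/2}\le\sqrt\epsilon\min\{1,L\}$ and $r\le R$. ∎

## 6 Minimizing the Normalized Loss

It remains to prove Theorem 3.1. The second term of $D$ controls the weights themselves, so we can test them against any bounded vector.

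**Lemma 6.1.** *For every fixed $\mathbf z\in\mathbb R^n$,*

$$\left(\mathbb E\,\Big|\frac{\langle\tilde{\mathbf v}^*,\mathbf z_S\rangle}{s}-\frac{\langle\mathbf v^*,\mathbf z\rangle}{n}\Big|^2\right)^{1/2}\le\Big(1+\sqrt{L_0/\lambda}\Big)\frac{r\,\|\mathbf z\|_\infty}{\sqrt s}.$$

*Proof.* Split the difference as

$$\frac1s\langle\tilde{\mathbf v}^*-\mathbf v_S^*,\mathbf z_S\rangle+\Big(\frac1s\sum_{i\in S}v_i^*z_i-\frac1n\sum_{i=1}^n v_i^*z_i\Big).$$

By Cauchy–Schwarz, the first term is at most $\|\mathbf z\|_\infty\sqrt{D(\tilde{\mathbf v}^*)/\lambda}$ in absolute value. By (2), its root mean square is at most $r\|\mathbf z\|_\infty\sqrt{L_0/(\lambda s)}$. By Lemma 2.1, the root mean square of the second term is at most $r\|\mathbf z\|_\infty/\sqrt s$. The triangle inequality in $L^2$ finishes the proof. ∎

*Proof of Theorem 3.1.* The equation $K\mathbf v^*/n+\lambda\mathbf v^*=\mathbf k$ gives $\|\mathbf k\|_\infty\le(\lambda+L_0)r$, as well as

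$$\ell_{K,\mathbf k,\lambda}(\mathbf v^*)=\frac{\lambda^2}{n}\|\mathbf v^*\|_2^2+\frac{\lambda}{n^2}\langle\mathbf v^*,K\mathbf v^*\rangle=\frac\lambda n\langle\mathbf v^*,\mathbf k\rangle.$$

In the same way, $\ell_{K_{SS},\mathbf k_S,\lambda}(\tilde{\mathbf v}^*)=\lambda\langle\tilde{\mathbf v}^*,\mathbf k_S\rangle/s$. By Lemma 6.1 with $\mathbf z=\mathbf k$, the difference of the two losses has root mean square at most

$$\big(\lambda+\sqrt{\lambda L_0}\big)(\lambda+L_0)\frac{r^2}{\sqrt s}\le\frac{3(\lambda+L_0)^2r^2}{2\sqrt s}.$$

Apply Markov's inequality to the squared difference. ∎

## 7 Discussion

The guarantee for subsampled GPR reduces to the variance of one sample mean. The proof also explains why the noise variance is rescaled from $n\lambda$ to $s\lambda$. With the same $\lambda$ in both systems, the unknown quantities $\langle\phi_i,g\rangle_{\mathcal H}$ and $\lambda v_i^*$ in Lemma 5.1 add up to the observed value $k_i$.

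The assumption on the labels can be relaxed. Lemma 6.1 with $\mathbf z=\mathbf y$ bounds $|\mu-\tilde\mu|$ for arbitrary bounded labels, even when $\|\mathbf y\|_\phi$ is infinite.

Theorem 3.2 has no explicit dependence on $\lambda$, but $r$ may grow as $\lambda\to0$. It therefore does not promise an $n$-independent subsample size when the noise variance $n\lambda$ is held fixed. We have not revisited the applications to generalization and cross-validation in [5].

## References

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

[2] F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne, and D. Sejdinovic. Probabilistic integration: A role in statistical computation? *Statistical Science*, 34, 2019.

[3] S. Calvo-Ordoñez, J. Plenk, R. Bergna, Á. Cartea, Y. Gal, J. M. Hernández-Lobato, and K. Ciosek. Richer Bayesian last layers with subsampled NTK features. arXiv:2602.01279, 2026.

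[4] J. Céa. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14, 1964.

[5] K. Hayashi, M. Imaizumi, and Y. Yoshida. On random subsampling of Gaussian process regression: A graphon-based analysis. *AISTATS*, PMLR 108:2055–2065, 2020. Statement numbers refer to arXiv:1901.09541.

[6] K. Hayashi and Y. Yoshida. Minimizing quadratic functions in constant time. *NIPS*, 2016.

[7] F. Huszár and D. Duvenaud. Optimally-weighted herding is Bayesian quadrature. *UAI*, 2012.

[8] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

[9] S. Kumar, M. Mohri, and A. Talwalkar. Sampling methods for the Nyström method. *JMLR*, 13, 2012.

[10] S.-B. Lin, X. Guo, and D.-X. Zhou. Distributed learning with regularized least squares. *JMLR*, 18, 2017.

[11] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

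[12] C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[13] S. Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26:153–172, 2007.

[14] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] E. Vayness and M. Sangnier. Subsampling for supervised learning in reproducing kernel Hilbert spaces. arXiv:2606.21260, 2026.

[16] T. Zhang. Convergence of large margin separable linear classification. *Advances in Neural Information Processing Systems 13*, 2001.

[17] C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *Advances in Neural Information Processing Systems 13*, 2001.

## Appendix A: Proofs for Section 3

### A.1 The Choice of Minimizer

Since $K_{SS}\tilde{\mathbf v}^*/s-\mathbf k_S=-\lambda\tilde{\mathbf v}^*$, the terms linear in $\mathbf u$ cancel in the expansion

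$$\ell_{K_{SS},\mathbf k_S,\lambda}(\tilde{\mathbf v}^*+\mathbf u)-\ell_{K_{SS},\mathbf k_S,\lambda}(\tilde{\mathbf v}^*)=\frac{\|K_{SS}\mathbf u\|_2^2}{s^3}+\frac{\lambda}{s^2}\Big\|\sum_{i\in S}u_i\phi_i\Big\|_{\mathcal H}^2.$$

The minimizers are thus exactly the vectors $\tilde{\mathbf v}^*+\mathbf u$ with $\sum_{i\in S}u_i\phi_i=0$. Such a vector $\mathbf u$ is orthogonal to $\mathbf k_S$, and also to $\mathbf y_S$ when $\|\mathbf y\|_\phi<\infty$. The errors in Theorems 3.1 and 3.2 therefore do not depend on the choice of minimizer, and $r\le R$ holds for every choice. ∎

### A.2 Proof of Proposition 3.3

Take $p=1$, $k(x,x')=xx'$, and $x^*=\sqrt t$. Let half of the $x_i$ equal $\sqrt t$ and the rest equal $0$, and set $y_i=tx_i$. Then $L=L_0=t$ and $\mathbf y=\sqrt t\,\mathbf k$.

Let $\theta$ be the fraction of indices in $S$ with $x_i\ne0$. Since $K\mathbf k=(nt/2)\mathbf k$ and $K_{SS}\mathbf k_S=st\theta\,\mathbf k_S$, we have

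$$\mathbf v^*=\frac{\mathbf k}{\lambda+t/2},\qquad\tilde{\mathbf v}^*=\frac{\mathbf k_S}{\lambda+t\theta},\qquad0<r\le R\le\frac t\lambda.$$

Using $t\le\lambda$, we obtain

$$|\sigma^2-\tilde\sigma^2|=\frac{\lambda t^2\,|\theta-1/2|}{(\lambda+t/2)(\lambda+t\theta)}\ge\frac{t^2}{3\lambda}\,|\theta-1/2|.$$

The error in the mean is $\sqrt t\,|\sigma^2-\tilde\sigma^2|$. By the formulas in the proof of Theorem 3.1, the error in the loss is $\lambda|\sigma^2-\tilde\sigma^2|$. As $t\ge\lambda R$, all three claimed bounds hold whenever $|\theta-1/2|>1/(4\sqrt s)$.

As $n\to\infty$ with $s$ fixed, the law of $s\theta$ on $\{0,\dots,s\}$ converges to that of $B\sim\mathrm{Bin}(s,1/2)$. The variable $Z=(2B-s)^2$ satisfies $\mathbb EZ=s$ and $\mathbb EZ^2=3s^2-2s$. The Paley–Zygmund inequality, $\Pr[Z>a\,\mathbb EZ]\ge(1-a)^2(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$ and $0\le a\le1$, gives

$$\Pr\Big[\Big|\frac Bs-\frac12\Big|>\frac1{4\sqrt s}\Big]=\Pr\Big[Z>\frac s4\Big]\ge\frac3{16}>\frac16.$$

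The required event therefore has probability at least $1/6$ for all sufficiently large even $n$. ∎
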